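# Large Deviations of Conductance and Shot Noise in Metallic Wires and Their Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a large deviation principle for the conductance $G$ and the shot noise of an $N$-channel disordered wire governed by the DMPK equation. It holds for $\beta=1,2,4$ throughout the metallic regime $1\ll g\ll N$, where $g$ is the Ohmic conductance. The same rate functions govern long chains of chaotic cavities, and of identical isotropically mixed scatterers of moderate strength. The conductance rate function equals the Gaussian parabola precisely for $1-\pi^4/240\le G/g\le 1+\pi^4/60$, and both endpoints are third-order phase transitions. We obtain the whole lower branch in elliptic integrals, and the asymptotics of both tails.

---

A phase-coherent conductor with $N$ channels at each end has a unitary scattering matrix $S=\begin{pmatrix} r&t'\\ t&r'\end{pmatrix}$. The eigenvalues $T_i=1/\cosh^2x_i$ of $tt^\dagger$ determine its conductance $G=\sum T_i$ and its shot noise $P=\sum T_i(1-T_i)$ [1]. Both are linear statistics
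$$A=\sum_i a(T_i)=\sum_i f(x_i),\qquad f(x)=a(1/\cosh^2x),$$
where $a$ is a nonzero real polynomial with $a(0)=0$. The Dyson index is $\beta=1,2$ or $4$. For $\beta=4$ a Kramers pair counts as one channel.

Random matrix theory builds a wire by placing independent *isotropic* elements in series. An element is isotropic if its law is invariant under $(r,t,t')\to(u^Rru,\,tu,\,u^Rt')$ and under the same operation at its other end. Here $u$ is unitary, and $u^R$ is its transpose ($\beta=1$), its dual ($\beta=4$), or a second, unrelated unitary ($\beta=2$). We treat three models.

**(W)** *The Dorokhov–Mello–Pereyra–Kumar (DMPK) wire* [2], of length $L$ and mean free path $\ell$. The $x_i$ start at $0$ and diffuse with generator
$$\tfrac12J^{-1}\sum_i\partial_iJ\partial_i,\qquad J=\prod_{i<j}|\sinh^2x_i-\sinh^2x_j|^\beta\prod_i\sinh 2x_i ,\tag{1}$$
for a time $\tau=L/[\ell(\beta N+2-\beta)]$. Put $g=1/(\beta\tau)$.

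**(C)** *A chain of $M$ chaotic cavities*, each drawn from Dyson's circular ensemble. Put $g=N/M$.

**(S)** *A chain of $M$ isotropic scatterers* with the same prescribed transmission eigenvalues. These lie in $[c_0,1]$ and have mean $\Gamma\le 1-c_0$, for a fixed $c_0>0$. Put $g=N\Gamma/[M(1-\Gamma)]$.

The *metallic limit* is $g\to\infty$ and $N/g\to\infty$, at arbitrary relative rates.

For a single cavity, Vivo, Majumdar and Bohigas [3] found the rate functions of $G$ and $P$. Each has an exactly Gaussian core that ends in third-order transitions. Much less is known for a wire, where the eigenvalue density is not of Jacobi type and only a vanishing fraction of the channels conduct. Beenakker and Rejaei derived an approximate Coulomb gas for $\beta=2$. They, and Chalker and Macêdo, obtained the variance of a general linear statistic [4], including $\mathrm{var}\,G=2/(15\beta)$.

The question of non-Gaussian tails goes back to Altshuler, Kravtsov and Lerner [5]. It has been approached through higher cumulants [6], and through saddle-point approximations that treat one or two eigenvalues separately [7]. Circuit theory indicates that long chains have the mean eigenvalue density of a wire [8]. Rigorous results include Ohm's law [9] and, for $\beta=2$, the local statistics and the conductance variance throughout the metallic regime [10]. To our knowledge the probability of a deviation of order $g$ has not been determined.

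In this paper we determine it for all three models. Let $\mathcal A$ be the Fourier multiplier $|k|(1-e^{-\pi|k|})/2\pi$ on $\mathbb R$, which is the covariance operator of [4] up to normalization. Let $|\partial|$ be the multiplier $|k|$. Let $\mathcal H$ be the space of $\eta=D'$ with $D\in H^{1/2}(\mathbb R)$ real and odd. It is a Hilbert space with squared norm $Q(\eta)=\frac14\langle\eta,\mathcal A^{-1}\eta\rangle$, and comparison of symbols gives
$$\tfrac12\|D\|_2^2\le Q(\eta)\le\tfrac12\|D\|_2^2+\tfrac\pi2\langle D,|\partial|D\rangle .\tag{2}$$
Let $\mathcal C$ be the closed convex set of $\eta\in\mathcal H$ for which $1+\eta$ is a nonnegative measure. Set
$$\bar y=\tfrac12\int_{\mathbb R}f,\qquad h=\mathcal Af,\qquad V=\langle f,h\rangle .$$

**Theorem 1.** *In the metallic limit of (W), (C) or (S), with $\beta\in\{1,2,4\}$, the variable $A/g$ satisfies a large deviation principle with speed $\beta g^2/2$ and good convex rate function*
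$$\Psi(y)=\inf\{Q(\eta):\ \eta\in\mathcal C,\ \bar y+\tfrac12\langle f,\eta\rangle=y\}.\tag{3}$$
*One has $\Psi(y)\ge(y-\bar y)^2/V$, with equality if and only if*
$$\bar y-\frac{V}{2\max h}\le y\le\bar y+\frac{V}{2|\min h|}.\tag{4}$$
*Let $y_c$ be an endpoint of (4). Suppose the corresponding extremum of $h$ is attained only at points $z_j\in\mathbb R$ where $b_j=|h''(z_j)/2h(z_j)|>0$. Then the transition is of third order: as $y\to y_c$ from outside,*
$$\Psi(y)-\frac{(y-\bar y)^2}{V}\sim\frac{\pi^2}{6}\sum_j\frac1{b_j}\,\Big|\frac{y-y_c}{y_c-\bar y}\Big|^3 .\tag{5}$$

Thus $\Pr(A\approx gy)\approx\exp[-\frac\beta2g^2\Psi(y)]$, with a function $\Psi$ that depends neither on $\beta$ nor on the model.

**Theorem 2.** *For the conductance, $\Psi_G(y)=\frac{15}2(y-1)^2$ precisely for*
$$y_-=1-\frac{\pi^4}{240}\le y\le 1+\frac{\pi^4}{60}=y_+ .\tag{6}$$
*Just outside this interval, the excess over the parabola is asymptotic to $96000\,\pi^{-8}(y_--y)^3$ and $6000\,\pi^{-8}(y-y_+)^3$ respectively. The branch $0<y\le y_-$ is parametrized by $m\in[0,1)$:*
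$$y=\frac{1-m+m^2-E^4}{15m'}+\frac{2(2-m)K}{15E}+\frac{2m'K^2}{3E^2},\tag{7}$$
$$\Psi_G=\frac{(2-m)EK^3}{3}-\frac{m'K^4}{6}-\frac{E^4y}{2m'}.\tag{8}$$
*Here $m'=1-m$, and $K,E$ are the complete elliptic integrals with parameter $m$. The tails are*
$$\Psi_G(y)\sim\tfrac1{24}\ln^3(1/y)\quad(y\to0),\qquad\Psi_G(y)\sim\tfrac13y^3\quad(y\to\infty).\tag{9}$$
*For the shot noise, $\Psi_P(y)=\frac{2835}{46}(y-\frac13)^2$ precisely on the interval (18) below, approximately $[0.196,0.437]$. Both of its endpoints are third-order transitions.*

Below, $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm, and $\|\cdot\|$ is the supremum or operator norm. The constants $C,c>0$ do not depend on $N$, $M$ or $g$.

We begin by reducing all three models to one Coulomb gas. For fixed $\kappa>0$, let $A^{(\kappa)}$ be the statistic of a DMPK wire with only $n=\lfloor\kappa g\rfloor$ channels, at time $1/(\beta g)$.

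**Lemma.** *In each model, $A$ and $A^{(\kappa)}$ can be coupled so that, for every $\varepsilon>0$,*
$$\lim_{\kappa\to\infty}\limsup\ g^{-2}\ln\Pr\big(|A-A^{(\kappa)}|>\varepsilon g\big)=-\infty ,$$
*where the inner limit is the metallic limit.*

The Lemma is proved at the end of the paper. We first analyze $A^{(\kappa)}$.

The diffusion (1) with $n$ channels is the radial part of Brownian motion on the symmetric space of transfer matrices [11]. This space has dimension $d=\beta n(n-1)+2n$. Its positive roots $\alpha$ are $x_i\pm x_j$, with multiplicity $m_\alpha=\beta$, and $2x_i$, with $m_\alpha=1$. Put
$$J_0=\prod_{i<j}|x_i^2-x_j^2|^\beta\prod_i2x_i,\qquad\theta=J/J_0 .$$
Following Elworthy and Truman [12], we compare the heat kernel with $q=(2\pi\tau)^{-d/2}\theta^{-1/2}e^{-|x|^2/2\tau}$. Direct differentiation gives $(\partial_\tau-\frac12\Delta)q=Wq$, where
$$W=-\tfrac12\theta^{1/2}\Delta\theta^{-1/2}=\text{const}+\tfrac18\sum_\alpha m_\alpha(m_\alpha-2)|\alpha|^2\Big[\frac1{\sinh^2\alpha(x)}-\frac1{\alpha(x)^2}\Big].$$
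Each bracket lies in $[-\frac13,0]$. By the Feynman–Kac formula, the density of $x$ at any time $\tau$ is
$$Z^{-1}e^{O(n^2\tau)}\,\theta(x)^{1/2}J_0(x)\,e^{-|x|^2/2\tau},\tag{10}$$
uniformly in $x$. At $\tau=1/(\beta g)$ the error factor is $e^{o(g^2)}$.

The weight $J_0e^{-|x|^2/2\tau}$ is a Laguerre ensemble. Its empirical measure obeys a large deviation principle with the logarithmic energy as rate function [13]. The Gaussian confinement extends this principle to convergence with first moments, so Varadhan's lemma applies to the factor $\theta^{1/2}$. Hence $\nu=g^{-1}\sum_i(\delta_{x_i}+\delta_{-x_i})$ has, at speed $\beta g^2/2$, the rate function $\mathcal E-\min\mathcal E$ on even measures of mass $2\kappa$, where
$$\mathcal E(\nu)=-\tfrac14\iint\ln|(x-x')\sinh(x-x')|\,d\nu\,d\nu+\tfrac12\int x^2d\nu .$$
This is the interaction found in [4]. Its Fourier transform is $2\pi/[|k|(1-e^{-\pi|k|})]$, so $\mathcal E$ is strictly convex. The Euler–Lagrange conditions for its minimizer $\nu_\kappa$ give
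$$\mathcal E(\nu)-\mathcal E(\nu_\kappa)\ge Q(\nu-\nu_\kappa),\tag{11}$$
with equality when $\operatorname{supp}\nu\subset\operatorname{supp}\nu_\kappa$.

To identify $\nu_\kappa$, note that $\mathcal E$ also governs $2n$ points on $\mathbb R$ with weight $e^{-g|x|^2}\prod_{i<j}(x_i-x_j)\sinh(x_i-x_j)$. By the Harish-Chandra formula, these are the eigenvalues of a GUE matrix plus a diagonal matrix with equally spaced entries [14]. Therefore $\nu_\kappa/2\kappa$ is the free convolution of the uniform law on $[-\kappa,\kappa]$ with a semicircle law of variance $\kappa$. By Biane's formula [15], $\nu_\kappa$ has density $2v/\pi$ at the point $x$, where
$$x=u+\tfrac14\ln\frac{(\kappa+u)^2+v^2}{(\kappa-u)^2+v^2},\qquad 2v=\arctan\frac{\kappa-u}v+\arctan\frac{\kappa+u}v .$$
This density is at most $1$, and it tends to $1$ locally uniformly as $\kappa\to\infty$.

By contraction, $A^{(\kappa)}/g$ has a good convex rate function $\Psi_\kappa$, with Legendre transform
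$$\Lambda_\kappa(\lambda)=\max_\nu\Big[\tfrac\lambda2\int f\,d\nu-\mathcal E(\nu)+\mathcal E(\nu_\kappa)\Big].$$
We claim that, as $\kappa\to\infty$,
$$\Lambda_\kappa(\lambda)\to\Lambda(\lambda)=\lambda\bar y+\max_{\eta\in\mathcal C}\big[\tfrac\lambda2\langle f,\eta\rangle-Q(\eta)\big].\tag{12}$$
First, $\frac12\int f\,d\nu_\kappa\to\bar y$. For a maximizer $\nu$, put $\eta_\kappa=\nu-\nu_\kappa$. By (11),
$$Q(\eta_\kappa)\le\tfrac\lambda2\langle f,\eta_\kappa\rangle\le|\lambda|\sqrt{VQ(\eta_\kappa)} .$$
So $\eta_\kappa$ is bounded in $\mathcal H$. Its weak limit points lie in $\mathcal C$, and lower semicontinuity of $Q$ gives $\limsup\Lambda_\kappa\le\Lambda$.

Conversely, let $\eta=D'$ with $D$ odd, smooth and compactly supported, and with $\inf(1+\eta)>0$. For large $\kappa$ the measure $\nu_\kappa+\eta$ is admissible and gives equality in (11). Such $\eta$ are dense in $\mathcal C$: mollify, multiply by $1-\varepsilon$, and cut $D$ off slowly at infinity. This proves (12).

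The function (3) is convex and lower semicontinuous, and its Legendre transform is $\Lambda$. Pointwise convergence of finite convex functions implies $\Gamma$-convergence of their Legendre transforms [16]. Thus $\Psi_\kappa$ $\Gamma$-converges to $\Psi$, and (12) at $\lambda=\pm1$ gives $\Psi_\kappa(y)\ge|y|-C$ for all large $\kappa$. With these two properties, the theorem on exponentially good approximations [17] and the Lemma give the large deviation principle of Theorem 1.

Next we locate the transitions. Completing the square in (12),
$$\Lambda(\lambda)=\lambda\bar y+\tfrac14V\lambda^2-R(\lambda),\qquad R(\lambda)=\min_{\eta\in\mathcal C}Q(\eta-\lambda h).$$
Likewise, with $\lambda_y=2(y-\bar y)/V$, every $\eta$ allowed in (3) satisfies
$$Q(\eta)=(y-\bar y)^2/V+Q(\eta-\lambda_yh).$$
So $\Psi$ equals the parabola exactly when $1+\lambda_yh\ge0$. This is (4). Note that $h$ takes both signs, because $h\ne0$ and $\int h=0$.

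For (5), put $\lambda=(1+\varepsilon)\lambda_{y_c}$. Then $1+\lambda h=-\varepsilon+(1+\varepsilon)(1+\lambda_{y_c}h)$, and $1+\lambda_{y_c}h\sim b_j(x-z_j)^2$ near $z_j$. We use the local profile of a newly opened gap, familiar from the Gross–Witten transition [18]:
$$\psi_{\varepsilon,b}(x)=\tfrac b3\big(\tfrac{2\varepsilon}b-x^2\big)_+^{3/2},\qquad|\partial|\psi_{\varepsilon,b}=\varepsilon-bx^2+b|x|\big(x^2-\tfrac{2\varepsilon}b\big)_+^{1/2}.$$
It satisfies
$$\langle\psi_{\varepsilon,b},|\partial|\psi_{\varepsilon,b}\rangle=\frac{\pi\varepsilon^3}{3b},\qquad\int\psi_{\varepsilon,b}=O(\varepsilon^2),\qquad\|\psi_{\varepsilon,b}\|_2^2=O(\varepsilon^{7/2}).$$
Let $\psi=\sum_j\psi_{\varepsilon,b_j}(\cdot-z_j)$. Cross terms between different $j$ are $O(\varepsilon^4)$. For $\eta\in\mathcal C$,
$$Q(\eta-\lambda h)\ge\pi\langle\psi,\eta-\lambda h\rangle-\pi^2\langle\psi,\mathcal A\psi\rangle\ge-\pi\langle\psi,1+\lambda h\rangle-\tfrac\pi2\langle\psi,|\partial|\psi\rangle .$$
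On the support of $\psi$ we have $-(1+\lambda h)=|\partial|\psi+o(\varepsilon)$. This gives the lower bound in
$$R(\lambda)\sim\tfrac{\pi^2}6\varepsilon^3\sum_jb_j^{-1}.\tag{13}$$

For the upper bound, fix a small $\delta>0$ and build $\psi$ with the parameters $(1+\delta)\varepsilon$ and $(1-\delta)b_j$. Then $1+\lambda h+|\partial|\psi$ is at least $\delta\varepsilon-O(\varepsilon^2)$ on fixed small neighborhoods of the $z_j$, and it is positive elsewhere for small $\varepsilon$. Hence $R\le Q(|\partial|\psi)$. By (2) this is at most $\frac12\|\psi\|_2^2+\frac\pi2\langle\psi,|\partial|\psi\rangle$. Letting $\delta\to0$ proves (13).

Finally,
$$\Psi(y)-(y-\bar y)^2/V=\sup_\lambda\big[R(\lambda)-\tfrac14V(\lambda-\lambda_y)^2\big],$$
and the bracket is concave in $\lambda$. As a squared distance to a convex set, $R$ is convex and $C^1$, so (13) gives $R'=O(\varepsilon^2)$. The maximum is therefore attained at $\lambda_y+O(\varepsilon^2)$ and equals $R(\lambda_y)+O(\varepsilon^4)$. This proves (5).

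We now specialize to the conductance. Here $\hat f(k)=\pi k/\sinh(\pi k/2)$, $\bar y=1$, $V=2/15$, and
$$h(x)=\frac2\pi\operatorname{Im}\Big(x+\frac{i\pi}2\Big)^{-3}=\frac{16}{\pi^4}\,\frac{1-3u^2}{(1+u^2)^3},\qquad u=\frac{2x}\pi .\tag{14}$$
The maximum $16/\pi^4$ is at $x=0$, with $b=24/\pi^2$. The minimum $-4/\pi^4$ is at $x=\pm\pi/2$, with $b=12/\pi^2$. Equations (4) and (5) give (6) and the two cubic coefficients. So lowering $G$ first exhausts the density at $T=1$, while raising $G$ first exhausts it at $T=1/\cosh^2(\pi/2)$.

Below $y_-$ we look for an even function $\varphi$, supported on an interval $[-\alpha,\alpha]$, such that
$$\varrho:=1+\lambda h+\mathcal A\varphi\ge0,\qquad\varphi\ge0,\qquad\varrho=0\ \text{ on }[-\alpha,\alpha].\tag{15}$$
These conditions give $\langle\varphi,1+\eta-\varrho\rangle\ge0$ for every $\eta\in\mathcal C$. Hence $\varrho-1$ is the projection of $\lambda h$ onto $\mathcal C$, and it is the optimizer in (12).

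Let $K'=K(m')$. On the cylinder $|\operatorname{Im}v|\le K'$, with $v$ taken modulo $2K$, define
$$w=-K\partial_v\ln\vartheta_2\Big(\frac{\pi v}{2K}\Big),\qquad\zeta=K\partial_v\ln\vartheta_1\Big(\frac{\pi v}{2K}\Big),\qquad H=\zeta-\frac{E\,\zeta''}{2m'K},$$
where the theta functions have nome $e^{-\pi K'/K}$. These three functions are odd, and
$$w'=E+m'K\operatorname{sc}^2v,\qquad\zeta'=-E-K\operatorname{cs}^2v .$$
On $\operatorname{Im}v=K'$ we have $\operatorname{Im}w=\pi/2$ and $\operatorname{Im}H=-\pi/2$. The function $w$ is the classical conformal map of the cylinder onto the exterior of the two plates $[-\alpha,\alpha]\pm i\pi/2$. The half-width $\alpha$ is $K$ times the maximum of Jacobi's zeta function, so it tends to $0$ as $m\to0$ and to $\infty$ as $m\to1$.

Regard $H$ as a function of $w$. The points $v=0$ and $v=K$ correspond to $w=0$ and $w=\infty$. We use $w(v+K)=-\zeta(v)$, $\zeta(v+K)=-w(v)$ and the expansions
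$$w=Ev+\tfrac{m'K}3v^3+\tfrac{m'(2-m)K}{15}v^5+\cdots,$$
$$\zeta=\tfrac Kv+\big(\tfrac{(2-m)K}3-E\big)v-\tfrac{(1-m+m^2)K}{45}v^3+\cdots .$$
With $\lambda=-E^4/m'$ and with $y$ given by (7), they yield
$$H=\frac\lambda{w^3}+\Big(y-1-\frac\lambda{15}\Big)w+O(w^3)\quad(w\to0),\qquad w^3H\to\frac{K^3[m'K-2(2-m)E]}{3}\quad(w\to\infty).\tag{16}$$

The jump of $H$ across the upper plate (value above minus value below) is real and odd in $x$. It equals $\sqrt{\alpha^2-x^2}$ times an analytic function. Call it $\varphi'/2$, with $\varphi(\pm\alpha)=0$. Then $\varphi$ is $(\alpha^2-x^2)_+^{3/2}$ times a function smooth in $(x,m)$. By Liouville's theorem,
$$H=\frac\lambda{w^3}+\frac i4\Big[\Phi'\big(w+\tfrac{i\pi}2\big)-\Phi'\big(w-\tfrac{i\pi}2\big)\Big],\qquad\Phi(z)=\frac1\pi\int\frac{\varphi(s)\,ds}{s-z}.\tag{17}$$
For $b\ge0$ we have $e^{-b|\partial|}|\partial|\varphi(x)=-\operatorname{Re}\Phi'(x+ib)$. Therefore $\varrho(x)=1+\frac2\pi\operatorname{Im}H(x+i\pi/2)$, which vanishes on $[-\alpha,\alpha]$.

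We obtain the two inequalities in (15) by varying $m$, in the spirit of [19]. The operator $\mathcal A$ obeys a maximum principle, because
$$\mathcal A\chi(x)=\mathrm{p.v.}\!\int[\chi(x)-\chi(x+s)]\,\frac{\pi^2+3s^2}{2s^2(\pi^2+s^2)^2}\,ds .$$
Put $\mu=-1/\lambda$. Then
$$\frac{d\ln\mu}{dm}=-\frac{(2-m)E-2m'K}{mm'E}<0,$$
since the numerator vanishes at $m=0$ and has derivative $\frac32(K-E)$. The function $\chi=\partial_\mu(\mu\varphi)$ is continuous, smooth inside the gap and zero outside it. Also $\partial_\mu(\mu\varrho)=1+\mathcal A\chi$ away from $\pm\alpha$.

Inside the gap $\mathcal A\chi=-1$, which rules out a positive maximum of $\chi$. So $\chi\le0$, and consequently $\mathcal A\chi\ge0$ outside the gap. Thus $\mu\varphi$ increases with $m$ from its limit $0$ at $m=0$, which proves $\varphi\ge0$. At a point outside the gap, $\mu\varrho$ decreases continuously with $m$ until the gap reaches that point, and then it equals zero. This proves $\varrho\ge0$.

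Comparing (16) with (17) at $w=0$ and at $w=\infty$ gives
$$\tfrac12\langle h,\varphi\rangle=y-1-\tfrac\lambda{15},\qquad\lambda+\tfrac12\int\varphi=\tfrac13K^3[m'K-2(2-m)E].$$
The first identity says that $\frac12\int f\varrho=y$. Therefore
$$\Psi_G(y)=Q(\varrho-1)=\tfrac14\langle\lambda f+\varphi,\varrho-1\rangle=\tfrac\lambda2(y-1)-\tfrac14\int\varphi ,$$
and the second identity turns this into (8). Formula (7) equals $y_-$ at $m=0$. It tends to $0$ as $m\to1$, because $E=1+\frac{m'}2(K-\frac12)+O(m'^2K)$. So the whole lower branch is covered.

For the tails, let $\mathcal N(x)=x+D(x)$ be the nondecreasing counting function of $1+\eta$. Then $y=\int_0^\infty\mathcal N|f'|$, and $Q\ge\int_0^\infty D^2$ by (2). By convexity, $\Psi_G$ is monotone on each side of $1$.

Let $y\to0$ and put $l=\frac12\ln(1/y)$. Then $\mathcal N(l)\le y\cosh^2l\le1$, so $Q\ge(l-1)^3/3$. For the converse, put $l'=(1+\varepsilon)l$ and spread the charge of $[0,l']$ uniformly over $[l',l'+1]$. The conductance falls below $y$. By (2) and $\langle D,|\partial|D\rangle\le\|D\|_2\|D'\|_2$, the cost is $l'^3/3+O(l'^{5/2})$.

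Let $y\to\infty$ and suppose $Q\le y^3$. Splitting the integral for $y$ at $\ln y$ and using Cauchy–Schwarz gives $\mathcal N(\ln y)\ge y-C$. Hence $Q\ge(y-C-\ln y)^3/3$. For the converse, put $l=y\cosh^2\varepsilon$ and compress the charge of $[0,l]$ uniformly into $[0,\varepsilon]$. The conductance exceeds $y$, and the cost is at most $l^3/3+O_\varepsilon(l^{5/2})$. This proves (9).

The shot noise is handled by the same formulas. If $f$ and $h$ denote the conductance functions, then $f_P=(2f+f'')/6$. So $\bar y=1/3$, $V=46/2835$, and by (14)
$$h_P=\frac{2h+h''}6=\frac{16}{3\pi^4}\,p\Big(\frac1{1+u^2}\Big),\qquad p(z)=4z^3-3z^2-\frac{24}{\pi^2}(16z^5-20z^4+5z^3).$$
The cubic $p'(z)/z$ changes sign in each of $(-\infty,0)$, $(0,\frac12)$ and $(\frac12,1)$, so its roots are simple. The second root is a local minimum of $p$, with value about $-0.196$. The third, $z_*\approx0.792$, gives the maximum $p(z_*)\approx1.076$ on $[0,1]$. The minimum on $[0,1]$ is $p(1)=1-24/\pi^2$, and $p'(1)\ne0$. Both extrema of $h_P$ are therefore nondegenerate, so (5) applies at both ends of the Gaussian interval
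$$\frac13-\frac{23\pi^4}{15120\,p(z_*)}\le y\le\frac13+\frac{23\pi^6}{15120\,(24-\pi^2)}.\tag{18}$$
This completes the proof of Theorem 2.

It remains to prove the Lemma, which is the source of the universality. We close all but $n=\lfloor\kappa g\rfloor$ channels at the left end with perfect mirrors. Step 1 shows that this hardly changes $A$. Steps 2 and 3 show that the closed conductor is exponentially close to the $n$-channel DMPK wire.

We use concentration of measure in the following form [20]. A real $L$-Lipschitz function of one or two Haar unitaries of size $j$ is sub-Gaussian about its mean, with variance parameter $CL^2/j$.

*Step 1: closing channels.* Close the channels one at a time. Let $A_j$ and $G_j$ be the statistics when $j$ channels remain open, so that $A_N=A$. By isotropy, each step may be taken to close a fresh uniformly random channel $v$, with a mirror of independent uniform phase $z$. Here $v$ is a unit vector, or a two-column isometry if $\beta=4$. If $\beta=2$, then $v^R$ is an independent unit row.

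The right reflection matrix $r'$ changes by
$$\Delta=z\,tv\,(1-z\,v^Rrv)^{-1}v^Rt' .$$
We have $A_j=\operatorname{Tr}a(1-r'^\dagger r')$, $\|\Delta\|\le2$ and $\operatorname{rank}\Delta\le2$. Hence $X=A_{j-1}-A_j$ satisfies
$$|X|\le C,\qquad X=\operatorname{Re}\operatorname{Tr}B\Delta+O(|\Delta|^2),$$
where $B$ depends only on $r'$ and $\|B\|\le C$.

Put $Y_1=|v^Rt'Btv|$ and $Y_2=|tv|^2+|v^Rt'|^2\le C$. On the event $\|v^Rrv\|\le\frac12$, the linear term has mean zero in $z$ and modulus at most $CY_1$. On the same event the remainder is at most $CY_2^2$. The complementary event has probability at most $Ce^{-cj}$. So, conditionally on the past and for $|\lambda|\le cj$,
$$\mathbb Ee^{\lambda X}\le\mathbb E\big[\cosh(C\lambda Y_1)\,e^{C|\lambda|Y_2^2}\big]+C|\lambda|e^{-cj}.$$
Let $\bar G\ge\max(G_j,1)$. The matrix $t'Bt$ has bounded norm and $|t'Bt|^2\le C\bar G$, and the form $v^Rt'Btv$ has mean zero. The Hanson–Wright inequality on the sphere [20] gives, for $u\ge0$,
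$$\Pr\big(jY_1>C(\sqrt{\bar Gu}+u)\big)\le Ce^{-u},\qquad\Pr\big(jY_2>C(\bar G+u)\big)\le Ce^{-u}.$$
Apply Cauchy–Schwarz and integrate these tails, using $Y_2^2\le CY_2$ for large $u$. The result is
$$\mathbb Ee^{\lambda X}\le\exp\big[C(|\lambda|\bar G^2+\lambda^2\bar G)/j^2\big],\qquad|\lambda|\le cj .$$

Suppose $G\le\gamma g$, where $\gamma\ge4$, and stop when $G_j$ first exceeds $\bar G=2\gamma g$. Apply the resulting exponential supermartingales to both $G_j$ and $A_j$. Take $|\lambda|=c\varepsilon n/\gamma$ and use $\sum_{j>n}j^{-2}\le1/n$. For $\varepsilon\le1$ and $\kappa\ge C\gamma^2/\varepsilon$, this gives
$$\Pr\big(|A_n-A|>\varepsilon g,\ G\le\gamma g\big)\le4e^{-c\varepsilon^2\kappa g^2/\gamma},\tag{19}$$
with constants independent of $\kappa$, $\gamma$ and $\varepsilon$.

If instead $G>\gamma g$, then either $G_n>\gamma g$, or $G_j$ enters $[\gamma g-C,\gamma g]$ at some step. Restart the same estimate at that step, with $\varepsilon=1$. For large $g$ we obtain
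$$\Pr(G>\gamma g)\le2\Pr(G_n\ge\gamma g/2).\tag{20}$$

*Step 2: the elements of the closed conductor.* In model (W), replace the mirrors by barriers. The diffusion (1) then starts from $(0,\dots,0,x_0,\dots,x_0)$. As $x_0\to\infty$, the contribution $\frac\beta2[\coth(x_i-x_j)+\coth(x_i+x_j)]$ of each distant particle to the drift of the first $n$ vanishes. So $A_n$ has exactly the law of $A^{(\kappa)}$.

For the chains, use the polar decomposition. A conductor with $n$ channels on the left and $N$ on the right is an $n$-channel conductor, followed by mirrors on the other $N-n$ channels and a change of frame. The next element absorbs the change of frame. By induction, the closed chain has the eigenvalue law of an isotropic $n$-channel chain whose independent elements are the original elements, each closed separately.

Let $s\in[0,1]^n$ be the ordered singular values of the left reflection matrix $\tilde r$ of one closed element. Put $\sigma^2=n/(gM)$, which tends to $0$. Let $\bar s$ be $\sigma$ times the vector of $n$-quantiles of the quarter-circle law on $[0,2]$. We claim that
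$$\mathbb E\exp\big(cgM|s-\bar s|^2\big)\le e^{o(n^2)}.\tag{21}$$

In (C), invariance shows that the closed cavity is a circular ensemble $\Xi$ with $N+n$ channels, and $\tilde r$ is its $n\times n$ corner.

In (S), let $\Pi$ be the projection onto the open channels. Then $\tilde r=\Pi r(1-(1-\Pi)r)^{-1}\Pi$, where $\|r\|\le\sqrt{1-c_0}$. By Schur's formula $\tilde r=Y-Y^2(1-\tilde r)$, where $Y$ is the corner of $\Xi=r(1-r)^{-1}$.

In both cases $\Xi$ is bounded, and its law is invariant under orthogonal, unitary or symplectic conjugation. Phase invariance and concentration show that $\operatorname{Tr}\Xi$ and $\operatorname{Tr}\Xi^2$ are bounded in probability. Moreover
$$N^{-1}\operatorname{Tr}\Xi\Xi^\dagger=N/(gM)+o(1)$$
in probability. This is immediate in (C). In (S), the circular ensembles are asymptotically free from bounded deterministic matrices [21], so $N^{-1}\operatorname{Tr}r^jr^{\dagger k}=\delta_{jk}(1-\Gamma)^j+o(1)$. Summing over $j,k\ge1$ gives $(1-\Gamma)/\Gamma$, as required.

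We now use a moment count of Bai–Yin type [22]. Condition on $\Xi$ and remove its trace, which changes the corner by $O(1/N)=o(\sigma)$. A uniformly rotated corner has the law of
$$(F^\dagger F)^{-1/2}F^\dagger\Xi F(F^\dagger F)^{-1/2},$$
where $F$ is a real, complex or quaternionic Gaussian matrix with $n$ columns and $\mathbb EF^\dagger F=1$. Since $n/N\to0$, we have $\|F^\dagger F-1\|\to0$ in probability.

Expand by Wick's rule the normalized trace of a word of length $k$ in $F^\dagger\Xi F/\sigma$ and its adjoint. A pairing that produces $k_1$ traces of products of $\Xi,\Xi^\dagger$ and $k_2$ free index loops contributes
$$O\big((n/N)^{k/2-k_1}\,n^{k_1+k_2-k-1}\big).$$
Tracelessness forces $k_1\le k/2$, and Euler's formula gives $k_1+k_2\le k+1$. Only the noncrossing pairings of $\Xi$ with $\Xi^\dagger$ survive, each with weight $1+o(1)$. The same count for a product of two traces shows that the variances vanish.

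These are the moments of a circular element, whose singular values have the quarter-circle law. In (S) the correction has norm $|Y^2(1-\tilde r)|=O(\sigma^2\sqrt n)$. Hence $|s-\bar s|=o(\sigma\sqrt n)$ in probability. Also, $s$ is a $C$-Lipschitz function of Haar unitaries of size at least $N\asymp gM$. Concentration now gives (21), since $gM\sigma^2n=n^2$.

Estimate (21) also holds for each of $M$ equal pieces of the $n$-channel DMPK wire, with $s=\tanh x$. To see this, use (10) with $\tau=1/(\beta gM)$ and $1\le\theta\le e^{Cn|x|^2}$. The density of $x$ is then at most $e^{o(n^2)+Cn|x|^2}$ times the density of the singular values of a Gaussian matrix. For the latter, (21) with $x$ in place of $s$ follows from the quarter-circle law and Gaussian concentration. The extra factor is harmless, because $n|\bar s|^2=o(n^2)$ and $n=o(gM)$. Finally, $|\tanh x-\bar s|\le|x-\bar s|+O(\sigma^3\sqrt n)$.

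For each of these chains, independence of the elements and Markov's inequality give, for every $\delta>0$,
$$\Pr\Big(\sum_{j=1}^M|s_j-\bar s|^2>\delta n\Big)\le\exp\big[-M(c\delta gn-o(n^2))\big].\tag{22}$$
Since $M\to\infty$, this is superexponentially small at speed $g^2$.

*Step 3: comparing chains.* Fix $\kappa$. We show that an isotropic $n$-channel chain satisfying (22) is exponentially equivalent to a *reference chain*, in which every element has radial coordinates $\bar s$.

Identify a vector $x$ with the matrix $\begin{pmatrix}0&\operatorname{diag}x\\\operatorname{diag}x&0\end{pmatrix}$. The transfer matrix of a chain is $\prod_ju_je^{a_j}$, with $a_j=\operatorname{artanh}s_j$ and independent Haar frames $u_j$. Its singular values are $e^{\pm x_i}$. Since $f$ has bounded variation, interlacing shows that changes to the factors of total rank $k$ change $A$ by at most $Ck$.

Condition on the $s_j$, and suppose that $\sum_j|s_j-\bar s|^2\le\delta n$. Wherever an entry of $s_j$ exceeds $\frac12$, replace that entry of $a_j$ by the corresponding entry of $\bar s$. This change has total rank at most $C\delta n$. Afterwards $\|a_j\|\le1$, and for large $g$ the vectors $e_j=a_j-\bar s$ satisfy $\sum_j|e_j|^2\le C\delta n$.

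Build the two products together. Let their current ordered radial coordinates be $x$ and $x^{\rm ref}$, and put $\xi=x-x^{\rm ref}$. Draw a fresh Haar frame $u$. Choose the next frames so that the new products are $e^xue^{a_j}$ and $e^{x^{\rm ref}}ue^{\bar s}$, up to unitary factors on the left. Each frame so chosen is Haar distributed given the past.

After each step, *reset* $x_i^{\rm ref}$ to $x_i$ wherever $|\xi_i|>1$, and reorder. Reordering increases neither $|\xi|$ nor $\|\xi\|$. So $\|\xi\|\le1$ is maintained, and each reset lowers $|\xi|^2$ by at least $1$. A reset inserts into the second product a factor that differs from the identity by bounded rank. Deleting these factors leaves a product with exactly the law of the reference chain.

To estimate one step, put $e=ue_ju^{-1}$ and $U=u(\bar s+\omega e_j)u^{-1}$ for $0\le\omega\le1$. The curve $\omega\mapsto\exp(x^{\rm ref}+\omega\xi)\exp U$ joins the two new points of the symmetric space. Its speed is the norm of
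$$\cosh(\operatorname{ad}U)\,\xi+\frac{\sinh(\operatorname{ad}U)}{\operatorname{ad}U}\,e .$$
The operator $\operatorname{ad}U$ is self-adjoint with norm at most $2$. Hence the squared speed is at most
$$|\xi|^2+2\langle\xi,e\rangle+C|[U,\xi]|^2+C|e|^2 .$$
Since $\|\bar s\|\le2\sigma$ and $\|\xi\|\le1$, we have $|[U,\xi]|\le4\sigma|\xi|+2|e|$. The vector of ordered radial coordinates is a $1$-Lipschitz function on the symmetric space.

Let $D_j$ be $|\xi|^2$ after step $j$, plus the number of resets made so far. The preceding bounds give
$$D_j\le(1+C\sigma^2)D_{j-1}+Z_j+C|e_j|^2,\qquad Z_j=2\langle\xi,ue_ju^{-1}\rangle .$$
Given the past, $Z_j$ has mean zero and is $C|e_j|$-Lipschitz in $u$. It is therefore sub-Gaussian with variance parameter $C|e_j|^2/n$. Because $M\sigma^2\le\kappa$, iterating the recursion produces deterministic weights at most $e^{C\kappa}$. For $\delta$ small in terms of $\varepsilon$ and $\kappa$, the martingale tail bound gives
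$$\Pr(D_M>\varepsilon n)\le\exp(-c_\kappa\varepsilon^2n^2/\delta).$$
The statistics of the two chains differ by at most $C(\sqrt{nD_M}+D_M+\delta n)$. The coupling does not depend on $\delta$. Using (22) and letting $\delta\to0$ proves the exponential equivalence.

Gluing two such couplings along the reference chain shows that $A_n/g$ and $A^{(\kappa)}/g$ are exponentially equivalent for every fixed $\kappa$. Apply this first to the conductance. The bound $\Psi_\kappa(y)\ge|y|-C$ was obtained without the Lemma, and together with (20) it gives
$$\lim_{\gamma\to\infty}\limsup\ g^{-2}\ln\Pr(G>\gamma g)=-\infty .$$
Now let $\kappa\to\infty$ in (19), and then $\gamma\to\infty$. This proves the Lemma and completes the proof of Theorem 1. ∎

To summarize, in the metallic limit of the three isotropic models, large deviations of the conductance and shot noise depend on the conductor only through $g$ and $\beta$. The exactly Gaussian core found for a single cavity persists in a wire, with explicit endpoints at which the eigenvalue density first touches zero. Beyond them, the conductance rate function of a wire grows like $y^3$ and $\ln^3(1/y)$. For $y>y_+$ we have the variational formula (3) and its asymptotics at both ends, but no closed form, and we do not exclude further transitions there.
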